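# When is the kernel regression mode a continuous curve? A sharp bandwidth threshold and the Poisson law of the jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the regression mode in the equally spaced fixed design model, with a single bandwidth $h$. The regression function $m$ is twice continuously differentiable, and the errors are i.i.d. with a smooth density that has a unique nondegenerate mode. The true mode curve is then smooth, but the estimated curve may jump. For $h\to0$ and $nh^6\to\infty$ we find the asymptotic probability that it is continuous on an interior interval, except when the design kernel is continuous and $m$ is constant on that interval. The transition occurs at $nh^6=c_*(\log n-\log\log n+O(1))$, with $c_*$ explicit. Inside this window the jump locations converge to a Poisson process with an explicit intensity. The largest jump at each location, measured in standard errors, has a Rayleigh limit law.

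**keywords:** Fixed design model, kernel estimation, regression mode, spurious jumps, Poisson limit, Wiener–Hopf factorization.

## 1 Introduction

Mode estimation by maximizing a kernel density estimate goes back to Parzen (1962). Samanta and Thavaneswaran (1990) extended it to conditional modes under random design. Salha (2014) treated the fixed design model with Gasser–Müller weights and studied joint normality at finitely many points, assuming $nh^8\to\infty$. Chen et al. (2016) studied whole curves of local modes. They rely on uniform convergence of second derivatives, which with one covariate calls for $nh^6/\log n\to\infty$. Zhou and Huang (2019) considered bandwidth selection. For density estimates without a moving covariate, Mammen et al. (1992) and Konakov and Mammen (1997) counted spurious local modes.

Let $Y_i=m(x_i)+\epsilon_i$ with $x_i=i/n$, $i=1,\dots,n$. If the error density $f$ has mode $\theta$, the regression mode is $M(x)=m(x)+\theta$. Let $C_i$ be the interval of length $1/n$ centred at $x_i$. The estimator of Salha (2014) is a maximizer $M_n(x)$, over $y$, of

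$$f_n(y|x)=\frac1h\sum_{i=1}^n a_i(x)L\Big(\frac{y-Y_i}{h}\Big),\qquad a_i(x)=\frac1h\int_{C_i}K\Big(\frac{x-s}{h}\Big)ds .$$

In applications $M_n$ is drawn as a curve. A kernel regression mean is automatically continuous, but $M_n$ can jump wherever two peaks of $f_n(\cdot|x)$ have equal height. Such a jump is easily mistaken for a change point. We ask for which bandwidths jumps occur, where they fall and how large they are. The size of the jump at $x$ is the oscillation

$$\Delta_n(x)=\lim_{\varepsilon\downarrow0}\ \sup\{|M_n(x')-M_n(x'')|:\ |x'-x|,|x''-x|\le\varepsilon\}.$$

The condition $nh^6/\log n\to\infty$ rules out jumps, because it makes $f_n(\cdot|x)$ concave near the mode. We know of no converse, and of no limit law for the jumps. Under the conditions of Section 2 we obtain the threshold to within an additive constant in $nh^6$, and the joint limit law of locations and sizes at the threshold.

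The proof uses a strong approximation, in the manner of Bickel and Rosenblatt (1973), and the block method of Pickands (1969) and Piterbarg (1996). A jump is not a simple level crossing, since the curvature must change sign at a moment when the slope vanishes. We reduce it to a planar Brownian motion with drift hitting a half-line, and we evaluate the resulting Pickands-type constant exactly.

Section 2 lists the conditions and Section 3 contains four lemmas. The theorems are proved in Section 4 and applied to particular kernels in Section 5.

## 2 Conditions

Fix a compact interval $I\subset(0,1)$.

**Condition 1** The function $m$ is twice continuously differentiable on $[0,1]$.

**Condition 2** The errors are i.i.d. Their density $f$ has three bounded derivatives and a unique maximizer $\theta$, and $f''(\theta)<0$.

**Condition 3**

1. $K$ is an even probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. The value $K(1)$ may be positive.
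2. $L$ is an even probability density in the Schwartz class.

**Condition 4** $h=h_n\to0$ and $nh^6\to\infty$.

Write $\|\cdot\|$ for the $L^2$ norm, and put

$$\lambda_j=\frac{\|L^{(j)}\|^2}{\|L''\|^2},\qquad \kappa=\frac{K(1)^2}{\|K\|^2},\qquad c_*=\frac{f(\theta)\|K\|^2\|L''\|^2}{3f''(\theta)^2},$$

$$u=u_n=\Big(\frac{nh^6}{3c_*}\Big)^{1/2},\qquad \Lambda_n=\frac{e^{-u^2/2}}{h},\qquad \sigma_n=\frac{h\sqrt{\lambda_1}}{u},$$

$$\omega(x)=\frac{\sqrt{\lambda_3}}{2\pi}\Big(\kappa\sqrt{\lambda_1}+\sqrt{\kappa^2\lambda_1+m'(x)^2}\Big).$$

The number $u\to\infty$ is the curvature at the mode divided by the asymptotic standard deviation of its estimate. The number $\sigma_n$, of order $(nh^4)^{-1/2}$, is the usual asymptotic standard error of $M_n(x)$.

Our results hold for every choice of maximizer. Events involving $M_n$ will be enclosed between measurable events, so either inner or outer probability may be used. Positive constants $c,C$ do not depend on $n$, and $n$ is always large.

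## 3 Preliminary Lemmas

We use the coordinates $t=x/h$ and $w=y/h$, with $x$ in a fixed compact neighbourhood of $I$ inside $(0,1)$. Put

$$\gamma(t)=\frac{M(ht)}h,\qquad \Phi(t,w)=\frac{u}{h^2|f''(\theta)|}\,f_n(hw|ht).$$

Then $\gamma'(t)=m'(ht)$ and $\gamma''=O(h)$. For a planar white noise $W$, define

$$X(t,w)=\frac1{\|K\|\|L''\|}\iint K(t-s)L(w-z)\,W(ds,dz),\qquad \Phi^0(t,w)=X(t,w)-\frac u2(w-\gamma(t))^2 .$$

A subscript $j$ on $X$, $\Phi$ or $\Phi^0$ denotes the $j$th derivative in $w$. The field $X$ is stationary, $\operatorname{Var}X_j=\lambda_j$, and

$$\operatorname{Cov}(X_j(t,w),X_2(0,0))=k(t)\rho_j(w),\qquad k=\frac{K*K}{\|K\|^2},\quad \rho_2=\frac{L''*L''}{\|L''\|^2},$$

where $\rho_{j+1}=\rho_j'$ and $\rho_1(0)=0$. The function $k$ is Lipschitz, takes values in $[0,1]$ and vanishes for $|t|\ge2$. Near zero,

$$k(t)=1-\kappa|t|+O(t^2),\qquad \rho_2(w)=1-\tfrac12\lambda_3w^2+O(w^4).$$

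On bounded sets, $1-k(t)\ge c(\kappa|t|+t^2)$ and $1-\rho_2(w)\ge cw^2$.

Suprema of Gaussian fields are bounded below by Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007).

**Lemma 1** There is a constant $C_1$ such that the following statements hold with probability tending to one.

a. If $u^2>C_1\log n$, then $f_n(\cdot|x)$ has a unique maximizer for every $x$.

b. If $u^2\le C_1\log n$, then for every $t$ all maximizers of $\Phi(t,\cdot)$ satisfy $|w-\gamma(t)|\le\log n$. On a suitable probability space, $|\Phi_j-\Phi^0_j|\le u^{-10}$ on this strip for $j=1,2$.

**Proof:** Put $v=w-\gamma(t)$. The weights sum to one, and $\sum a_i(x)(m(x_i)-m(x))=O(h^2)$. Taylor expansion gives $Ef_n(y|x)=f(y-m(x))+O(h)$ and

$$E\Phi_1=-uv+O(uh(1+v^2)),\qquad E\Phi_2=-u+O(uh(1+|v|)). \tag{1}$$

Let $F$ be the error distribution function and $S_l(e)=\sum_{i\le l}(1\{\epsilon_i\le e\}-F(e))$. By Komlós et al. (1975), there are independent Brownian bridges $\mathcal B_i$ with

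$$\max_{l\le n}\sup_e\Big|S_l(e)-\sum_{i\le l}\mathcal B_i(F(e))\Big|=O_P(\log^2n).$$

Set $\phi_i(e)=a_i(x)L^{(j)}((y-m(x_i)-e)/h)$ and $\phi_{n+1}=0$. Integration and summation by parts give

$$\sum_i\big(\phi_i(\epsilon_i)-E\phi_i(\epsilon_i)\big)=\sum_i\int(\phi_{i+1}'-\phi_i')S_i\,de,\qquad \sum_i\int|\phi_{i+1}'-\phi_i'|\,de\le\frac C{nh}. \tag{2}$$

The bound holds because $a_i(x)$ has total variation $O(1/(nh))$ in $i$ and $m$ is Lipschitz.

Taking $j=0$ gives $\sup|f_n-Ef_n|=O_P(n^{-1/2}h^{-2})=o_P(1)$. Hence, for any fixed $\varepsilon>0$, all maximizers satisfy $|v|\le\varepsilon/h$ with probability tending to one.

For $j=1,2$, the variable $\Phi_j$ has bounded variance and independent summands of size $O(n^{-1/2}h^{-1})$. Bernstein's inequality on a polynomially fine net gives $|\Phi_j-E\Phi_j|\le C\sqrt{\log n}$ throughout $|v|\le\varepsilon/h$, with probability tending to one. Take $\varepsilon$ small and use (1). If $u^2>C_1\log n$ with $C_1$ large, then $\Phi_2<0$ on this strip, which proves (a). In either case $\Phi_1\ne0$ for $\log n\le|v|\le\varepsilon/h$.

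In case (b) we have $h=n^{-1/6+o(1)}$. By (2), replacing $S_l$ by the sum of bridges changes $\Phi_j-E\Phi_j$ by $O_P(\log^2n/(\sqrt n\,h))$, uniformly. On an enlarged space write

$$\mathcal B_i(F(e))=\int_{-\infty}^e\sqrt f\,dW_i-F(e)\int\sqrt f\,dW_i,$$

with independent white noises $W_i$ on the line. Realize $W_i$, shifted by $m(x_i)$, as the normalized integral of a planar white noise over the cell $C_i$. The second term contributes variance $O(h)$. After rescaling, the first contributes

$$\frac1{\|K\|\|L''\|}\iint\bar K_t(s)L^{(j)}(w-z)\Big(\frac{f(hz-m(x_{i(s)}))}{f(\theta)}\Big)^{1/2}W(ds,dz).$$

Here $hs\in C_{i(s)}$, and $\bar K_t$ is the cellwise average of $K(t-\cdot)$. We have $\|\bar K_t-K(t-\cdot)\|^2\le C/(nh)$. On the support of $\bar K_t$,

$$|f(hz-m(x_{i(s)}))-f(\theta)|\le Ch(1+|v|+|w-z|).$$

So on $|v|\le\log n$ the Gaussian version of $\Phi_j-E\Phi_j$ differs from $X_j$ by a centred Gaussian field of variance $O(h\log n)$. Its increments have variance at most $n^C$ times the distance between the points, so its supremum is $O_P(\sqrt h\log n)$. These errors, and those in (1), are all $o(u^{-10})$. ∎

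In the next two lemmas we are in case (b). Put

$$\eta=u^{1/100},\qquad d(P,P')=\sqrt{1-k(t-t')}+|w-w'|$$

for $P=(t,w)$ and $P'=(t',w')$. With $V$ the constant in Lemma 2, the *strip* from now on is the set $|w-\gamma(t)|\le V$. A point $P$ of the strip is *high* if $X_2(P)\ge u-\eta^2/u$.

**Lemma 2** There is a constant $V$ with the following property. Each unit interval of $t$ has an exceptional event, determined by $X$ and of probability at most $e^{-u^2/2-\eta^2}$, outside which the following hold for $t$ in that interval.

a. $|X_1(t,w)|\le u|w-\gamma(t)|/2$ whenever $|w-\gamma(t)|\ge V$.

b. If $P=(t,w)$ is high, then $X_2(P)=u+O(\eta^2/u)$. Moreover, for $1\le j\le4$ the residuals

$$R_j(P')=X_j(P')-X_2(P)k(t'-t)\rho_j(w'-w)$$

satisfy

$$|R_j(P')|\le C\eta,\qquad |R_j(P')-R_j(P'')|\le C\eta\,d(P',P'')+u^{-5}$$

for all $P',P''$ in the strip whose first coordinates are within 3 of $t$.

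**Proof:** On the set where $l\le|w-\gamma(t)|\le l+1$, the supremum of $|X_1|$ has bounded mean. It exceeds $ul/2$ with probability at most $2e^{-cu^2l^2}$. For a large integer $V$ the sum over $l\ge V$ is at most $e^{-u^2}$, which proves (a).

For (b), place a grid of mesh $u^{-20}$ on a rectangle of bounded size that contains the relevant points. Except with probability $e^{-cu^4}$, each $X_j$ varies by at most $u^{-8}$ on every grid cell. For a grid point $P$,

$$\Pr(X_2(P)>u+3\eta^2/u)\le e^{-u^2/2-3\eta^2},\qquad \Pr(X_2(P)\ge u-2\eta^2/u)\le e^{-u^2/2+2\eta^2}.$$

The residuals are independent of $X_2(P)$. Their standard deviations are at most $C$, and those of their differences are at most $Cd(P',P'')$. Each exceeds $4\eta$ standard deviations with probability at most $2e^{-8\eta^2}$. A union bound over the $O(u^C)$ triples of grid points proves (b) on the grid. Passing to arbitrary points costs $O(u^{-8})$. ∎

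Call a point of the strip a *dip* if $|\Phi^0_1|\le u^{-10}$ and $\Phi^0_2\ge-u^{-10}$ there. Every dip is high.

**Lemma 3** Outside the exceptional events, a dip $(t,w)$ satisfies $|w-\gamma(t)|\le C\eta/u$. If also $\omega(ht)\ge\omega_0>0$, then any dip $(t',w')$ with $|t'-t|\le3$ satisfies $|t'-t|\le C(\omega_0)\eta^2/u^2$.

**Proof:** At a dip $P$ we have $u(w-\gamma(t))=X_1(P)+O(u^{-10})$, and $X_1(P)=R_1(P)=O(\eta)$. This proves the first claim.

Let $P'$ be a second dip and $d=d(P,P')$. Since $R_2(P)=0$ and both points are high,

$$cud^2\le X_2(P)\big(1-k(t'-t)\rho_2(w'-w)\big)=X_2(P)-X_2(P')+R_2(P')\le C\eta^2/u+C\eta d .$$

Thus $d\le C\eta/u$. If $\kappa>0$, this gives $|t'-t|\le C\eta^2/u^2$.

In general, Lemma 2 now gives $X_1(P')-X_1(P)=u(w'-w)+O(\eta^2/u)$. Comparing the values of $\Phi_1^0$ at the two dips yields $|\gamma(t')-\gamma(t)|\le C\eta^2/u^2$. When $\kappa=0$, the hypothesis $\omega(ht)\ge\omega_0$ bounds $|\gamma'|$ from below near $t$, and the claim follows. ∎

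The last lemma evaluates the constant. Let $\Xi(\tau)=\sqrt2B_1(\tau)+\nu\tau$ and $Z(\tau)=\sqrt2B_2(\tau)-\tau$, with independent standard Brownian motions $B_1,B_2$. With $\sup\emptyset=-\infty$, define

$$H_\nu(T)=\int_{\mathbb R}E\exp\big(\sup\{Z(\tau):\tau\le T,\ \Xi(\tau)=a\}\big)\,da .$$

**Lemma 4** For $q>0$,

$$\int_0^\infty qe^{-qT}H_\nu(T)\,dT=\frac{1+\sqrt{1+\nu^2+4q}}q .$$

Consequently $H_\nu(T)/T\to1+\sqrt{1+\nu^2}$ as $T\to\infty$, uniformly for $\nu$ in compact sets.

**Proof:** Let $e_q$ be an independent exponential time of rate $q$, and let $\tau_a$ be the time at which $\Xi$ first hits $a$. Put

$$S=\sup\{Z(\tau):\tau\le e_q,\ \Xi(\tau)=0\}.$$

We have $Ee^{Z(\tau)}=1$, and $Z$ is independent of $\Xi$. By the strong Markov property at $\tau_a$, the integral in the lemma equals

$$Ee^S\int Ee^{-q\tau_a}\,da=Ee^S\,\frac{\sqrt{\nu^2+4q}}q .$$

Here we used $Ee^{-q\tau_a}=\exp\{(\nu a-|a|\sqrt{\nu^2+4q})/2\}$.

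The inverse local time of $\Xi$ at zero, killed on passing $e_q$, is a killed subordinator with Laplace exponent proportional to $p\mapsto\sqrt{\nu^2+4q+4p}$. Running $Z$ along it gives a Lévy process killed at an independent exponential time, and $S$ is its supremum. Put $\beta=(1+\sqrt{1+\nu^2+4q})/2$. The terminal value of this process has moment generating function

$$\Big(\frac{\nu^2+4q}{\nu^2+4q+4s(1-s)}\Big)^{1/2}=\Big(\frac\beta{\beta-s}\Big)^{1/2}\Big(\frac{\beta-1}{\beta-1+s}\Big)^{1/2}.$$

We now use the Wiener–Hopf theorem (Sato, 1999, Section 45). The law of the terminal value factors uniquely into driftless infinitely divisible laws on $[0,\infty)$ and $(-\infty,0]$, and the first factor is the law of the supremum. Hence $S$ is gamma with shape $1/2$ and rate $\beta$, and

$$Ee^S=\sqrt{\beta/(\beta-1)}=2\beta/\sqrt{\nu^2+4q}.$$

This proves the formula.

If $\nu_n\to\nu$ and $T_n\to\infty$, the Laplace–Stieltjes transforms of the nondecreasing functions $s\mapsto H_{\nu_n}(T_ns)/T_n$ converge to $(1+\sqrt{1+\nu^2})/q$. The continuity theorem gives the last assertion. ∎

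## 4 Main Results

**Theorem 1** Assume Conditions 1–4. Fix $J$ and $r_1,\dots,r_J\ge0$. Let $I_1,\dots,I_J$ be disjoint closed subintervals of $I$, possibly depending on $n$, such that $\Lambda_n\sum_j|I_j|$ is bounded. Then

$$\Pr\big(\Delta_n(x)\le r_j\sigma_n\ \text{for all }x\in I_j,\ j\le J\big)=\exp\Big(-\Lambda_n\sum_{j=1}^Je^{-\lambda_1\lambda_3r_j^2/24}\int_{I_j}\omega\Big)+o(1).$$

Suppose that $\Lambda_n\to\Lambda\in(0,\infty)$ and that the intervals are fixed. The limit is then the probability that a marked Poisson process has no point in $I_j$ with mark above $r_j$, for every $j$. The process has intensity $\Lambda\omega(x)$, and its marks are independent with Rayleigh tail $e^{-\lambda_1\lambda_3r^2/24}$. Several nearby jumps may merge into one limit point, whose mark records the largest of them.

We prepare the proof with two more lemmas. Since $f_n$ is jointly continuous, every limit point of $M_n$ at $x$ maximizes $f_n(\cdot|x)$. So in case (a) of Lemma 1 there are no jumps, and $\Lambda_n\to0$ if $C_1\ge1$. Passing to subsequences, we may assume case (b).

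Let $\mathcal G$ be the event that Lemma 1(b) holds and that no exceptional event occurs within distance 4 of $\bigcup I_j/h$. Only $O(e^{u^2/2})$ unit intervals are involved, so $\Pr(\mathcal G)\to1$. On $\mathcal G$, Lemma 2(a) places all maximizers in the strip.

Put $T=\eta^3$, $\ell=T/u^2$ and $\delta=u^{-1/2}$. Note that $\eta^9/u=o(\delta)$. Fix $r\ge0$ and let $\zeta=\lambda_1\lambda_3r^2/24$. A *block* is an interval $[t_0,t_0+\ell]$, parametrized by $t=t_0+\tau/u^2$ with $0\le\tau\le T$. For a block, put $w_0=\gamma(t_0)$, $\mu=\gamma'(t_0)$ and $N_j=X_j(t_0,w_0)$, and define

$$\xi_1(\tau)=uX_1(t,w_0)+\mu\tau,\qquad \xi_2(\tau)=u\big(X_2(t,w_0)-u\big)+\frac{N_3^2}{2\lambda_3}.$$

We define two events. Both require $|\xi_1(0)|\le\eta^4$ and $|\xi_2(0)|\le\eta^4$.

- $E^+$ requires in addition that $|N_3|\le\eta^2$, and that $|\xi_1(\tau)|\le\delta$ and $\xi_2(\tau)\ge\zeta-\delta$ for some $\tau\le T$.
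- $E^-$ requires in addition that $N_3^2\le2\lambda_3\eta^2$, and that on some subinterval of $[0,T-\eta^{5/2}]$ we have $\xi_2\ge\zeta+\delta$ throughout, while $\xi_1$ takes both values $\pm\delta$.

**Lemma 5** On $\mathcal G$, the event $E^-$ implies that $\Delta_n(ht)>r\sigma_n$ for some $t$ in the block, and this in turn implies $E^+$. Outside the exceptional events, $E^-$ also implies that there is a dip with $\tau\le T-\eta^{5/2}$.

**Proof:** *Local shape.* Suppose that

(H) there is a high point $(t_P,w_P)$ with $t_P$ in the block and $|w_P-w_0|\le C\eta/u$.

Within the block, $1-k=O(\eta^3/u^2)$. Lemma 2(b) therefore gives, for all $t$ in the block and $(t,w)$ in the strip,

$$X_2(t,w)-u=-u\big(1-\rho_2(w-w_P)\big)+O\big(\eta^3/u+\eta|w-w_P|\big).$$

It also gives

$$N_3=O(\eta),\qquad X_j(t,w_0)=N_j+O(\eta^3/u)\quad(j=1,3),$$

and $X_4(t,w)=-\lambda_3u+O(\eta)$ for $|w-w_0|\le\eta^3/u$. In particular,

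$$\xi_2(\tau)=O(\eta^3),\qquad \xi_1(\tau)-\xi_1(0)=O(\eta^3). \tag{3}$$

Write $w=w_0+z/u$ and $z_0=N_3/\lambda_3=O(\eta)$. Expand $X_2$ about $w_0$ and then integrate once. For $|z|\le\eta^3$ this gives

$$u\Phi_2=\xi_2(\tau)-\tfrac12\lambda_3(z-z_0)^2+o(\delta),\qquad u\Phi_1=\xi_1(\tau)+o(\delta). \tag{4}$$

Also,

$$\Phi_2<0\quad\text{at points of the strip with }|z|\ge\eta^2. \tag{5}$$

Both (4) and (5) hold for $\Phi^0$ outside the exceptional events, and for $\Phi$ on $\mathcal G$.

*Two maximizers.* Suppose that $\Phi(t,\cdot)$ has maximizers $z_1<z_2$. Put $D=z_2-z_1$ and $\bar z=(z_1+z_2)/2$. Between them lies a local minimum. It is a dip, so (H) holds by Lemma 3. By (5) it has $|z|<\eta^2$, and (4) then gives $\xi_1(\tau)=o(\delta)$.

Integrating the first formula in (4) from this minimum shows that $\Phi_1<0$ at $z=\eta^3$ and $\Phi_1>0$ at $z=-\eta^3$. By (5), both maximizers lie in $|z|<\eta^3$.

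At $z_1$ and $z_2$ the function $\Phi$ has equal values and zero slope. Therefore

$$\int_{z_1}^{z_2}\Phi_2\,dz=\int_{z_1}^{z_2}(z-\bar z)\Phi_2\,dz=0 .$$

Substituting (4), we obtain

$$\xi_2(\tau)=\frac{\lambda_3D^2}{24}+\frac{\lambda_3}2(\bar z-z_0)^2+o(\delta),\qquad |\bar z-z_0|\,D=o(\delta). \tag{6}$$

*The implications.* If $\Delta_n(ht)>r\sigma_n$, there are two maximizers with $D>r\sqrt{\lambda_1}$. Then (3) and (6) give $E^+$.

Now suppose that $E^-$ occurs. At any time in the subinterval specified by $E^-$, the point $(t,w_0)$ is high, so (H) holds. By (4), $\Phi_2>0$ at $z_0$ throughout the subinterval. Hence $z_0$ is never a maximizer there.

When $\xi_1=\delta$, (4) and (5) give $\Phi_1>0$ at all points of the strip with $z\le\eta^3$. Every maximizer is then to the right of $z_0$. When $\xi_1=-\delta$, every maximizer is to the left of $z_0$.

By connectedness, some time in the subinterval is a limit both of times at which $M_n$ is on the left and of times at which it is on the right. At that time $M_n$ has limit points $z_1<z_0<z_2$, and both are maximizers. Since $|\bar z-z_0|\le D/2$, the second part of (6) gives $(\bar z-z_0)^2=o(\delta)$. The first part then gives $\lambda_3D^2/24>\zeta$, so $\Delta_n>r\sigma_n$.

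Finally, (4) for $\Phi^0$ shows that $\Phi^0_1$ changes sign at $z_0$ during the subinterval, while $\Phi^0_2>0$ there. This produces a dip. ∎

**Lemma 6** Uniformly over blocks,

$$\Pr(E^\pm)=\big(e^{-\zeta}\omega(ht_0)+o(1)\big)\,\ell\,e^{-u^2/2}.$$

**Proof:** *Initial values.* The variable $N_2$ is standard normal and independent of $(N_1,N_3)$, and $\operatorname{Cov}(N_1,N_3)=-1$. Let $p$ be the density of $(N_1,N_3)$. Uniformly for $|\alpha_1|,|\alpha_2|\le\eta^4$ and $|b|\le\eta^2$, the density of $(\xi_1(0),\xi_2(0),N_3)$ at $(\alpha_1,\alpha_2,b)$ is

$$(1+o(1))\,\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u^2}\,e^{-\alpha_2}\,p(0,b)\,e^{b^2/(2\lambda_3)} .$$

Given $N_1=0$, the variance of $N_3$ is $\lambda_3-1/\lambda_1$, which is positive. Hence

$$\int p(0,b)e^{b^2/(2\lambda_3)}db=\sqrt{\lambda_3/(2\pi)}.$$

Integrating $b$ over the range allowed by $E^+$ or by $E^-$ leaves the density

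$$(1+o(1))\,\frac{\sqrt{\lambda_3}}{2\pi}\,u^{-2}e^{-u^2/2}\,e^{-\alpha_2}. \tag{7}$$

*Increments.* The covariance of $X$ is a product of a function of $t$ and a function of $w$. So the processes $X_j(t_0+s,w_0)-k(s)N_j$, $j=1,2$, are independent of $(N_1,N_2,N_3)$. They are also independent of each other. The $j$th has the law of $\sqrt{\lambda_j}\,(U(s)-k(s)U(0))$, where $U$ is the moving average of one-dimensional white noise with kernel $K/\|K\|$.

Split $K$ into $K(1)1_{[-1,1]}$ and a function that is Lipschitz on the whole line. For $0\le s\le2$ this gives

$$U(s)-k(s)U(0)=\sqrt{2\kappa}\,B(s)+Q(s).$$

Here $B$ is a standard Brownian motion, and $Q$ is Gaussian with $Q(0)=0$ and $E(Q(s)-Q(s'))^2\le C(s-s')^2$. Thus

$$u\sup_{s\le\ell}|Q(s)|\le\eta^6/u=o(\delta),$$

except with probability $e^{-c\eta^6}$. This exception is independent of the initial values, and the restrictions on those have probability at most $e^{-u^2/2+C\eta^4}$. It is therefore negligible.

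Up to a uniform error $o(\delta)$, we may consequently replace $(\xi_1,\xi_2)$ by

$$\tilde\xi_1=\alpha_1+\mu\tau+\sqrt{2\kappa\lambda_1}\,B_1(\tau),\qquad \tilde\xi_2=\alpha_2-\kappa\tau+\sqrt{2\kappa}\,B_2(\tau),$$

where $B_1,B_2$ are independent Brownian motions, independent of the initial values.

*Hitting measure.* Let $\mathbb Q$ be the product of $e^{-\alpha_2}d\alpha_1d\alpha_2$ on $\mathbb R^2$ and the law of $(B_1,B_2)$. Let $A^\pm$ be the path conditions in $E^\pm$, applied to $\tilde\xi$ with $2\delta$ in place of $\delta$. Up to the negligible exception, $E^+$ implies $A^+$. Likewise $A^-$, together with the restrictions on the initial values, implies $E^-$.

Initial values outside $[-\eta^4,\eta^4]^2$ contribute $o(1)$ to $\mathbb Q(A^\pm)$. Indeed, $A^\pm$ requires $\tilde\xi_1$ to travel at least $|\alpha_1|-1$ and, independently, $\tilde\xi_2$ to rise by at least $-\alpha_2-1$. For $a\ge\eta^4/2$, travelling a distance $a$ in time $T=\eta^3$ has probability at most $Ce^{-ca^2/\eta^3}$.

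In view of (7), it remains to show that

$$\mathbb Q(A^\pm)=T\Big(e^{-\zeta}\big(\kappa\sqrt{\lambda_1}+\sqrt{\kappa^2\lambda_1+\mu^2}\big)+o(1)\Big). \tag{8}$$

If $\kappa=0$, the paths are straight lines. Then

$$\mathbb Q(A^+)=(|\mu|T+4\delta)e^{-\zeta+2\delta},\qquad \mathbb Q(A^-)=\big(|\mu|(T-\eta^{5/2})-4\delta\big)_+e^{-\zeta-2\delta},$$

and (8) follows.

If $\kappa>0$, let $A(T',\zeta')$ be the event that $\tilde\xi_1=0$ and $\tilde\xi_2\ge\zeta'$ at some time $\tau\le T'$. Integrating over $\alpha_2$ and rescaling gives

$$\mathbb Q(A(T',\zeta'))=e^{-\zeta'}\sqrt{\lambda_1}\,H_\nu(\kappa T'),\qquad \nu=\frac{\mu}{\kappa\sqrt{\lambda_1}} .$$

Start from any state with $|\tilde\xi_1|\le2\delta$. With probability $1-o(1)$, uniformly, $\tilde\xi_1$ takes both values $\pm2\delta$ during the next $\delta$ units of time, while $\tilde\xi_2$ moves by less than $\delta^{1/3}$. The strong Markov property at the first hitting times gives

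$$(1-o(1))\,\mathbb Q(A^+)\le\mathbb Q\big(A(T+\delta,\ \zeta-2\delta-\delta^{1/3})\big),$$

$$\mathbb Q(A^-)\ge(1-o(1))\,\mathbb Q\big(A(T-\eta^{5/2}-\delta,\ \zeta+2\delta+\delta^{1/3})\big).$$

Since $A^-\subset A^+$, Lemma 4 gives (8). ∎

**Proof of Theorem 1:** Cover each $I_j/h$ by consecutive blocks, using $r=r_j$ on them. Group the blocks into *stretches* of length between $u$ and $u+1$. Each stretch lies inside some $I_j/h$ and is preceded by a gap of length between 2 and 3. The blocks left over have total length $O(e^{u^2/2}/u+u)$. By Lemma 6, the probability that $E^+$ occurs in one of them tends to zero.

Fix $\omega_0>0$. For a stretch, let $p^+$ be the probability that $E^+$ occurs in one of its blocks. Let $p^-$ be the probability that $E^-$ occurs in one of its blocks on which $\omega\ge\omega_0$. These events depend only on $X$ over the stretch, so different stretches are independent. By Lemma 5, the probability in the theorem lies between

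$$\prod(1-p^+)-o(1)\quad\text{and}\quad\prod(1-p^-)+o(1). \tag{9}$$

Let $\Sigma$ denote the sum in the exponent of the theorem, including the factor $\Lambda_n$. Lemma 6 and the union bound give $\sum p^+\le\Sigma+o(1)$ and $\max p^\pm\to0$.

To bound $p^-$ from below we use Bonferroni's inequality. Pairs of blocks at distance at least 2 are independent, and contribute $O(u^2e^{-u^2})$ per stretch.

Suppose that $E^-$ occurs in two distinct blocks at distance less than 2. Outside the exceptional events, Lemma 5 gives two dips whose times differ by at least $\eta^{5/2}/u^2$ and at most 3. This contradicts Lemma 3. Such pairs therefore contribute at most $u^Ce^{-u^2/2-\eta^2}$ per stretch.

Both contributions are $o(ue^{-u^2/2})$. Hence $\sum p^-\ge\Sigma-C\omega_0-o(1)$. Insert these bounds in (9), let $n\to\infty$, and then let $\omega_0\downarrow0$. ∎

**Theorem 2** Assume Conditions 1–4. Suppose that $K(1)>0$, or that $m$ is not constant on $I$. Then

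$$\Pr(M_n\text{ is continuous on }I)=\exp\Big(-\Lambda_n\int_I\omega\Big)+o(1).$$

In particular, define $z_n$ by $nh^6=c_*(\log n-\log\log n+z_n)$. If $z_n\to z\in[-\infty,\infty]$, then

$$\Pr(M_n\text{ is continuous on }I)\longrightarrow\exp\Big(-(c_*e^{z})^{-1/6}\int_I\omega\Big),$$

where the limit is read as 1 for $z=\infty$ and as 0 for $z=-\infty$.

**Proof:** By passing to subsequences, we may assume that $\Lambda_n$ is bounded or tends to infinity. In the first case apply Theorem 1 with $I_1=I$ and $r_1=0$.

In the second case, the hypothesis gives a fixed subinterval of $I$ on which $\omega\ge\omega_0>0$. Apply Theorem 1 to a part of it of length $N/\Lambda_n$. The probability of continuity is at most $e^{-N\omega_0}+o(1)$, and $N$ is arbitrary.

The last assertion follows from the identity $\Lambda_n^6=e^{-z_n}\log n/(nh^6)$. ∎

## 5 Applications

We evaluate the limits when $L$ is the standard normal density. These are asymptotic calculations, not simulations. For this kernel,

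$$\|L''\|^2=\frac3{8\sqrt\pi},\qquad \lambda_1=\frac23,\qquad \lambda_3=\frac52 .$$

### 5.1 The rectangle and Epanechnikov kernels

Salha (2014) computes with the rectangle kernel, for which $\|K\|^2=\kappa=1/2$. This gives

$$\omega(x)=\frac{\sqrt{15}}{12\pi}\Big(1+\sqrt{1+6m'(x)^2}\Big).$$

Jumps thus have positive limiting intensity even where $m$ is flat. For normal errors of standard deviation $\sigma$, the threshold constant is $c_*=\sqrt2\,\sigma^5/16$. Bandwidths with $nh^8\to\infty$, as assumed in that paper, give a continuous curve with probability tending to one under our conditions.

The same paper suggests the Epanechnikov kernel as an improvement. Then $\|K\|^2=3/5$ and $\kappa=0$, so

$$\int_I\omega=\frac{\sqrt{10}}{4\pi}\int_I|m'(x)|\,dx .$$

For this kernel, and for every continuous $K$ satisfying Condition 3, the limiting probability of continuity depends on $m$ only through its total variation on $I$.

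### 5.2 The size of spurious jumps

Suppose that the probability of continuity on $I$ converges to $\pi_0\in(0,1)$, in the setting of Theorem 2. Theorem 1 gives, for $r\ge0$,

$$\Pr\Big(\sup_{x\in I}\Delta_n(x)\le r\sigma_n\Big)\longrightarrow\pi_0^{\exp(-5r^2/72)} .$$

The Rayleigh marks have mean $\sqrt{18\pi/5}\approx3.4$. This value does not depend on $K$, $f$ or $m$. If $\pi_0=1/2$, the limiting probability of a jump larger than four standard errors is about $0.20$. At the threshold, a jump of this size is therefore weak evidence of a discontinuity in $M$.

## 6 Conclusion

Under Conditions 1–4, and unless $K$ is continuous and $m$ is constant on $I$, the estimated mode curve becomes continuous on $I$ at $nh^6=c_*(\log n-\log\log n+O(1))$. In that window its jumps follow an explicit marked Poisson law.

In the excluded case $\omega$ vanishes. Theorem 1 then shows that there are asymptotically no jumps in the window, and we have not located the lower threshold. We have also not treated boundary points, errors whose law changes with $x$, or the speed of convergence. With several covariates the jumps should form hypersurfaces, and their limit law is open.
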